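# The price of time consistency in minimax multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$-stage linear programs with nonnegative costs, driven by independent observations. Each observation takes at most $n$ values, and its distribution is only known to lie in a given closed convex set. We ask how closely the minimax optimum can be approached by a time consistent procedure, meaning a scale invariant rule which computes every decision from the past observations and the remaining problem alone. For fixed $n$ we determine the best worst case ratio up to a factor $e^{o(T)}$. It is given by an explicit formula in terms of the one-stage sets, and the nested formulation attains it. It never exceeds the square root of the number of scenarios. Re-solving the minimax problem at every stage can be exponentially worse. For a stage independent, nonsingleton set of positive distributions we find the exact growth rate of its loss, and this rate tends to the number of outcomes per stage as the set shrinks to a positive distribution.

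**Key Words:** stochastic programming, distributional robustness, time consistency, nested risk measures, rectangularity, rolling horizon, problem of moments.

## 1 Introduction

Suppose that the observations driving a multistage problem are independent, while the distribution of each is only known to belong to some set. The natural criterion is the largest expected total cost over the corresponding product measures. A policy which is optimal for this minimax criterion may cease to be optimal once some observations have been made. The usual remedy is the nested formulation, in which the worst distribution is chosen anew after every history (Epstein and Schneider [4], Iyengar [8], Nilim and El Ghaoui [10], Ruszczyński and Shapiro [12]). It is time consistent and has dynamic programming equations, but it optimizes a different criterion.

Shapiro [15] compared the two formulations. He showed that the nested value is at least the minimax value, that the inequality between the two criteria can be strict, and that the formulations are equivalent for an inventory model with known means and supports. Xin and Goldberg [17] showed that the values can differ in that model when variances are prescribed. Iancu, Petrik and Subramanian [7] measured the distance between a static and a nested risk measure by their largest ratio over nonnegative costs, and proved that this ratio is NP-hard to compute in general. They also proved that the construction of [4, 15] gives the least time consistent coherent upper bound, and found that time consistent lower bounds can approximate a static criterion more tightly.

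This leaves a basic question. How much of the minimax performance has to be given up in order to act in a time consistent way, and is the nested formulation the right way to do it? One could use other conditional risk mappings. One could also solve the minimax problem again at every stage, as the naive planner of Strotz [16] does. The gap between planned and implemented policies was studied for risk averse portfolio problems in [11], and Kleinberg and Oren [9] showed that it can be exponential for agents with a present bias.

We answer this question, to exponential order in the horizon $T$, for linear problems with nonnegative costs and a bounded number of outcomes per stage. With each stage we associate a function $\gamma_t(s)$, $s\in[1,\infty]$, which is a weighted $L_s$ radius of the set of distributions. The nested formulation loses at most the factor

$$\Gamma=\inf_{1\le s_1\le\cdots\le s_T\le\infty}\ \gamma_1(s_1)\cdots\gamma_T(s_T).$$

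Our main result (Theorem 3.1) is that *every* scale invariant time consistent procedure loses at least $\Gamma e^{-o(T)}$ on some problem. The procedure need not come from a risk measure, and its computing power is not restricted. The worst case is taken over problems whose coefficients may depend on the whole history of observations.

The two end points of $\gamma_t(\cdot)$ also have a meaning. Suppose that the same set is used at all stages, that it is not a singleton, and that its elements are positive. Then the worst case loss grows with the following factors per stage.

| Procedure | Factor per stage |
|---|---|
| re-solving the minimax problem | $\gamma(1)$ |
| risk neutral, with the best distribution from the set | $\gamma(\infty)$ |
| nested formulation, and the best possible procedure | $\inf_s\gamma(s)$ |

When the set shrinks to a positive distribution on $n$ points, the last two factors tend to 1, while the first tends to $n$.

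Section 2 describes the model and defines the price of a procedure. The main theorem is proved in section 3. The risk neutral and re-solving procedures are treated in section 4. In section 5 we compute the price for several families of sets, including those defined by moment constraints. The proofs borrow typical sets and random coding from information theory [3], and the optimality condition for log-optimal portfolios [2, Chapter 16].

We write $\xi_{[t]}:=(\xi_1,\dots,\xi_t)$. Measures on finite sets are identified with their vectors of masses, and inequalities and ratios between them are understood pointwise. By $\mathbf 1_D$ we denote the indicator function of a set $D$.

## 2 Minimax and Nested Formulations

Let $T\ge2$ and $n\ge 2$. For $t=1,\dots,T$ the observation $\xi_t$ takes values in a set $\Xi_t$ of at most $n$ points, and $\mathcal M_t$ is a nonempty closed convex set of probability measures on $\Xi_t$. Define

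$$m_t(\xi):=\max_{Q\in\mathcal M_t}Q(\xi),\qquad \xi\in\Xi_t. \tag{2.1}$$

We assume that $m_t>0$, since points with $m_t(\xi)=0$ can be removed. By convexity $\mathcal M_t$ then contains a positive measure.

The histories $h=\xi_{[t]}$, $t=0,\dots,T$, are the nodes of the scenario tree. A *linear problem* on this tree has at each node a decision $x_h$, a cost $c_h^{\mathsf T}x_h$ with $c_h\ge0$, and constraints

$$B_hx_{h^-}+A_hx_h=b_h,\qquad x_h\ge0. \tag{2.2}$$

Here $h^-$ is the parent of $h$, and the first term is absent at the root. We assume that after any feasible earlier decisions the set defined by (2.2) is nonempty and bounded. The total cost of a feasible policy $x$ is a nonnegative function $Z_x(\xi_{[T]})$.

Let $\mathfrak M:=\{Q_1\times\cdots\times Q_T:Q_t\in\mathcal M_t\}$. The *minimax* criterion and optimal value are

$$\rho(Z):=\max_{Q\in\mathfrak M}\mathbb E_Q[Z],\qquad \vartheta:=\min_x\rho(Z_x). \tag{2.3}$$

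The *nested* criterion is

$$\bar\varrho(Z):=\max_{Q_1\in\mathcal M_1}\mathbb E_{Q_1}\Big[\max_{Q_2\in\mathcal M_2}\mathbb E_{Q_2}\Big[\cdots\max_{Q_T\in\mathcal M_T}\mathbb E_{Q_T}[Z]\Big]\Big], \tag{2.4}$$

where $\mathbb E_{Q_t}$ integrates over $\xi_t$ for fixed $\xi_{[t-1]}$. We have $\rho\le\bar\varrho$ (cf. [15, Proposition 4.1]).

Once a node $h$ is reached, the term $B_hx_{h^-}$ is known and can be absorbed in the right hand side. What is left is a linear problem on the subtree of $h$, which we call the *remaining problem*. Time consistency asks that the decision at $h$ should not depend on scenarios which can no longer occur [14]. In decision theory this principle is called consequentialism [6]. We formalize it as follows.

**Definition 2.1** A (time consistent) *procedure* $\mathfrak S$ assigns to every node $h$, and every linear problem on the subtree of $h$, a feasible decision at $h$. It is required to be scale invariant: if all right hand sides are multiplied by $\lambda>0$, then so is the decision.

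A procedure may depend on the sets $\mathcal M_t$ in any way. Scale invariance says that the unit of measurement is irrelevant. It prevents a procedure from passing messages to later stages in the digits of a scalar state variable.

Applying $\mathfrak S$ to the remaining problem at each node, starting from the root, produces a policy. We denote its total cost by $Z^{\mathfrak S}$. We define $\operatorname{Price}(\mathfrak S)$ as the smallest constant $\kappa\in[1,\infty]$ such that

$$\rho(Z^{\mathfrak S})\le\kappa\,\vartheta\quad\text{for every linear problem on the tree.} \tag{2.5}$$

The *nested*, *risk neutral* and *re-solving* procedures take an optimal first decision of the remaining problem. They use, respectively, the nested criterion, the expectation under a fixed product measure, and the minimax criterion of the remaining stages. Ties are broken by taking the optimal decision of least Euclidean norm. In the same way any composition of coherent conditional risk mappings, history dependent or not, defines a procedure.

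By dynamic programming, the nested procedure $\mathfrak N$ produces a policy minimizing $\bar\varrho(Z_x)$. Hence $\rho(Z^{\mathfrak N})\le\bar\varrho(Z^{\mathfrak N})\le\bar\varrho(Z_x)$ for every feasible $x$, and so

$$\operatorname{Price}(\mathfrak N)\le\sup_{Z\ge0,\ Z\ne0}\frac{\bar\varrho(Z)}{\rho(Z)}. \tag{2.6}$$

## 3 The Price of Time Consistency

For $s\in[1,\infty)$ define

$$\gamma_t(s):=\inf_{P\in\mathcal M_t,\,P>0}\ \max_{Q\in\mathcal M_t}\Bigg[\sum_{\xi\in\Xi_t}\Big(\frac{Q(\xi)}{P(\xi)}\Big)^{s}\frac{P(\xi)}{m_t(\xi)}\Bigg]^{1/s}. \tag{3.1}$$

The maximized expression is the $L_s$ norm of $Q/P$ with respect to the measure $P/m_t$. We denote it by $\|Q/P\|_s$, and for $s=\infty$ we use the maximum norm. Thus

$$\gamma_t(1)=\max_{Q\in\mathcal M_t}\mathbb E_Q[1/m_t],\qquad \gamma_t(\infty)=\inf_{P\in\mathcal M_t,\,P>0}\ \max_\xi\frac{m_t(\xi)}{P(\xi)}.$$

Finally, let

$$\Gamma:=\inf\Big\{\prod_{t=1}^T\gamma_t(s_t):\ 1\le s_1\le\cdots\le s_T\le\infty\Big\}. \tag{3.2}$$

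**Theorem 3.1** *There is a constant $C$, depending only on $n$, such that for every $T\ge2$ and all sets $\mathcal M_1,\dots,\mathcal M_T$ as in section 2,*

$$\Gamma\,e^{-CT^{2/3}\ln T}\ \le\ \inf_{\mathfrak S}\operatorname{Price}(\mathfrak S)\ \le\ \operatorname{Price}(\mathfrak N)\ \le\ \sup_{Z\ge0,\ Z\ne0}\frac{\bar\varrho(Z)}{\rho(Z)}\ \le\ \Gamma. \tag{3.3}$$

*The first inequality already holds for problems with two variables per node.*

The largest ratio of the nested and minimax optimal values lies between the third and fourth terms of (3.3), so it obeys the same bounds. We do not claim that the error term $T^{2/3}\ln T$ is the best possible. Let us record two consequences before giving the proof.

**Corollary 3.1** *The constant $\Gamma$, and hence the price of the nested procedure, is at most the square root of the number of scenarios.*

**Proof.** Let $P$ maximize $\sum_\xi\ln P(\xi)$ over $\mathcal M_t$. The first order optimality condition gives $\sum_\xi Q(\xi)/P(\xi)\le|\Xi_t|$ for all $Q\in\mathcal M_t$. Since $Q\le m_t$, it follows that $\gamma_t(2)^2\le|\Xi_t|$. Take all $s_t=2$ in (3.2). ∎

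**Corollary 3.2** *Suppose that $\Xi_t=\Xi$ and $\mathcal M_t=\mathcal M$ for all $t$, and let $\gamma^*:=\inf_s\gamma(s)$. Then the $T$-th root of each term of (3.3) converges to $\gamma^*$ as $T\to\infty$. Moreover, $\gamma^*=1$ iff $\mathcal M$ is a singleton or consists of all probability measures on $\Xi$.*

**Proof.** Here $\Gamma=(\gamma^*)^T$, which gives the first assertion and shows that $\gamma^*\ge1$. For a singleton $\gamma(\infty)=1$, and for the set of all measures $\gamma(1)=1$.

If $\mathcal M$ is not a singleton, there is a point $\xi^\circ$ whose probability ranges over an interval $[p_0,p_1]$ with $p_0<p_1$. The functions $g_1:=\mathbf 1_{\{\xi^\circ\}}/p_1$ and $g_0:=(1-\mathbf 1_{\{\xi^\circ\}})/(1-p_0)$ satisfy

$$\max_{Q\in\mathcal M}\mathbb E_Q[g_0]=\max_{Q\in\mathcal M}\mathbb E_Q[g_1]=1,\qquad c:=\max_{Q\in\mathcal M}\mathbb E_Q[g_0]\,\mathbb E_Q[g_1]\in(0,1). \tag{3.4}$$

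If also $\mathcal M$ does not contain all measures, then $m(\xi')<1$ for some $\xi'$. For $T=2$ let $Z:=g_1(\xi_2)$ if $\xi_1=\xi'$, and $Z:=g_0(\xi_2)/2$ otherwise. Then $\bar\varrho(Z)=(1+m(\xi'))/2$. A product measure could attain this value only if $\mathbb E_{Q_2}[g_0]=\mathbb E_{Q_2}[g_1]=1$, contrary to (3.4). Hence $\rho(Z)<\bar\varrho(Z)\le(\gamma^*)^2\rho(Z)$. ∎

Both halves of Theorem 3.1 use the following quantities. For $Q,P\in\mathcal M_t$ with $P>0$, and a probability measure $r$ absolutely continuous with respect to $Q$, put

$$I(Q,r,P):=\mathbb E_r\Big[\ln\frac QP\Big],\qquad J_t(Q,r):=\mathbb E_r\Big[\ln\frac{Q}{r\,m_t}\Big].$$

For $\theta\in[0,1]$ and $s=1/\theta$ we have

$$\max_r\big\{\theta J_t(Q,r)+(1-\theta)I(Q,r,P)\big\}=\ln\|Q/P\|_s. \tag{3.5}$$

This is clear for $\theta=0$. For $\theta>0$ the expression in braces equals $\theta\,\mathbb E_r[\ln(f/r)]$ with $f:=Q^sP^{1-s}/m_t$. By Jensen's inequality its maximum is $\theta\ln\sum_\xi f(\xi)$, attained when $r$ is proportional to $f$.

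### 3.1 Upper Bound

In view of (2.6) we only need to show that $\bar\varrho(Z)\le\Gamma$ whenever $Z\ge0$ and $\rho(Z)=1$. Choose maximizers in (2.4). They define a measure $Q$ on the scenarios, with one-step conditional distributions $Q_h$, such that $\bar\varrho(Z)=\mathbb E_Q[Z]$. Let $R:=QZ/\bar\varrho(Z)$ and let $r_h$ be its one-step conditional distributions. Then

$$\ln\bar\varrho(Z)=\mathbb E_R[\ln Z]+\sum_{t=1}^T\mathbb E_R\Big[\ln\frac{Q_{\xi_{[t-1]}}(\xi_t)}{r_{\xi_{[t-1]}}(\xi_t)}\Big]. \tag{3.6}$$

Fix positive measures $P_t\in\mathcal M_t$, with product $P$, and fix $\tau\in\{0,\dots,T\}$. For a given history $\xi_{[\tau]}$, consider the product measure which gives $\xi_t$ its maximal probability for $t\le\tau$ and uses $P_t$ for $t>\tau$. Since $Z\ge0$ and $\rho(Z)=1$, this measure shows that

$$\mathbb E_P[Z\,|\,\xi_{[\tau]}]\prod_{t\le\tau}m_t(\xi_t)\le1.$$

By Jensen's inequality, applied conditionally on $\xi_{[\tau]}$, we obtain

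$$\mathbb E_R\Big[\ln\Big(Z\prod_{t>\tau}\frac{P_t(\xi_t)}{r_{\xi_{[t-1]}}(\xi_t)}\Big)\Big]\le-\sum_{t\le\tau}\mathbb E_R[\ln m_t(\xi_t)].$$

Let $\bar I_t$ and $\bar J_t$ be the $R$-expectations of $I(Q_h,r_h,P_t)$ and $J_t(Q_h,r_h)$ at $h=\xi_{[t-1]}$. Substituting the last inequality in (3.6) gives

$$\ln\bar\varrho(Z)\le\sum_{t\le\tau}\bar J_t+\sum_{t>\tau}\bar I_t,\qquad\tau=0,\dots,T. \tag{3.7}$$

Given $s_1\le\cdots\le s_T$, put $\theta_t:=1/s_t$, $\theta_0:=1$ and $\theta_{T+1}:=0$. Average (3.7) with the weights $\theta_\tau-\theta_{\tau+1}\ge0$ and use (3.5):

$$\ln\bar\varrho(Z)\le\sum_{t=1}^T\big[\theta_t\bar J_t+(1-\theta_t)\bar I_t\big]\le\sum_{t=1}^T\max_{Q'\in\mathcal M_t}\ln\|Q'/P_t\|_{s_t}.$$

Minimizing over $P_t$ and $s_t$ proves the upper bound. ∎

### 3.2 Lower Bound

At many nodes we will offer a choice between two risks. One of them is offered at all nodes of the same stage, so a single product measure is bad for it everywhere. The other is particular to the node, and no product measure is bad for many of these at once. The minimax planner does well by taking the particular risks. A procedure, which sees only its own subtree, cannot tell which risk is which.

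Fix a procedure $\mathfrak S$. The constants in $O(\cdot)$ depend only on $n$. We may assume that $T$ exceeds a constant depending on $n$, because $\Gamma\le n^{T/2}$ by the proof of Corollary 3.1 and every price is at least 1.

We may also assume that

$$\frac{m_t}{nT}\le Q\le m_t\quad\text{for all }Q\in\mathcal M_t. \tag{3.8}$$

Indeed, the average $P_t^0$ of the maximizers in (2.1) satisfies $P_t^0\ge m_t/n$. Therefore the sets $\mathcal M_t':=(1-1/T)\mathcal M_t+P_t^0/T\subset\mathcal M_t$ satisfy (3.8). Mark the corresponding quantities by primes. Since $(1-1/T)^T\ge1/4$, we have $\rho'\le\rho\le4\rho'$ on nonnegative functions. Since $m_t'\le m_t$, we also have $\gamma_t(s)\le\gamma_t'(s)/(1-1/T)$, and so $\Gamma\le4\Gamma'$. Passing to $\mathcal M_t'$ thus changes the bound by a factor of at most 16.

For a finitely supported probability distribution $\lambda$ on pairs $(Q,r)$, with $Q\in\mathcal M_t$ and $r$ a probability measure on $\Xi_t$, define

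$$I_t(\lambda):=\min_{P\in\mathcal M_t}\mathbb E_\lambda[I(Q,r,P)],\qquad J_t(\lambda):=\mathbb E_\lambda[J_t(Q,r)].$$

**Lemma 3.1** *There exist $\lambda_1,\dots,\lambda_T$ such that*

$$\sum_{t\le\tau}J_t(\lambda_t)+\sum_{t>\tau}I_t(\lambda_t)\ge\ln\Gamma-1,\qquad\tau=0,\dots,T. \tag{3.9}$$

**Proof.** We use the following minimax theorem [5]. If $X$ is convex, $Y$ is convex and compact, and $f(x,y)$ is concave in $x$ and convex and continuous in $y$, then $\sup_x\min_yf=\min_y\sup_xf$.

The left hand sides of (3.9) are concave in $(\lambda_1,\dots,\lambda_T)$. Hence the supremum of their minimum over $\tau$ equals

$$\min_p\ \sum_{t=1}^T\sup_{\lambda_t}\big\{\theta_tJ_t(\lambda_t)+(1-\theta_t)I_t(\lambda_t)\big\},$$

where $p$ ranges over probability vectors on $\{0,\dots,T\}$ and $\theta_t:=\sum_{\tau\ge t}p_\tau$.

By (3.8), $I(Q,r,\cdot)$ is continuous and convex on $\mathcal M_t$. So in each term we can interchange the supremum over $\lambda_t$ with the minimum over $P$. By (3.5) the term then equals $\ln\gamma_t(1/\theta_t)$. Since $\theta_t$ is nonincreasing, the sum is at least $\ln\Gamma$. ∎

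Fix such $\lambda_t$. Put $L:=\lceil T^{2/3}\rceil$, $K:=\lceil T/L\rceil$ and $N:=n^L$. Divide the stages into $K$ consecutive blocks of length at most $L$. For block $j$ we use the following notation:

- $Y_j$ is the set of its outcomes, so that $|Y_j|\le N$;
- $\mathfrak M_j$ is the set of admissible product measures on $Y_j$;
- $m(y):=\prod_tm_t(y_t)$ for $y\in Y_j$;
- $I^j$ and $J^j$ are the sums of $I_t(\lambda_t)$ and $J_t(\lambda_t)$ over the block.

Let $\sigma^2:=2\ln^2(nT)+2n$, $\Delta:=4\sigma\sqrt L$, and

$$\alpha_j:=4e^{\Delta-I^j},\qquad\beta_j:=4e^{\Delta-J^j}.$$

By (3.9),

$$\beta_1\cdots\beta_j\,\alpha_{j+1}\cdots\alpha_K\le e\,(4e^\Delta)^K/\Gamma,\qquad j=0,\dots,K. \tag{3.10}$$

**Lemma 3.2** *For every $j$ there is a finitely supported distribution $\mu_j$ on functions $G:Y_j\to\mathbb R_+$ with the following properties.*

(i) *For each $G$ in its support there is $Q_G\in\mathfrak M_j$ with $\mathbb E_{Q_G}[G]=1$.*

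(ii) *For each $G$ in its support, $m(y)G(y)\le\beta_j$ for all $y\in Y_j$.*

(iii) *For each $Q'\in\mathfrak M_j$, $\int\mathbb E_{Q'}[G]\,d\mu_j(G)\le\alpha_j$.*

**Proof.** Let $P_t$ attain the minimum defining $I_t(\lambda_t)$ and let $\bar r_t:=\mathbb E_{\lambda_t}[r]$. Then $P_t$ maximizes $\mathbb E_{\bar r_t}[\ln P]$ over $\mathcal M_t$. The first order condition reads

$$\mathbb E_{Q'}[\bar r_t/P_t]\le1\quad\text{for all }Q'\in\mathcal M_t. \tag{3.11}$$

Independently for the stages $t$ of the block, draw $(Q_t,r_t)$ from $\lambda_t$ and then $y_t$ from $r_t$. Write $Q,r,P,\bar r$ for the products over the block. Consider the set

$$D:=\Big\{y:\ r(y)>0,\ \ \ln\frac{Q(y)}{P(y)}\ge I^j-\Delta,\ \ \ln\frac{Q(y)}{r(y)m(y)}\ge J^j-\Delta\Big\}.$$

Each of the two logarithms is a sum of at most $L$ independent terms, and their means are $I^j$ and $J^j$. Every term has second moment at most $\sigma^2$, by (3.8) and because $x\ln^2x\le1$ on $[0,1]$. Chebyshev's inequality gives $\mathbb E[r(D)]\ge7/8$. Hence the event $r(D)\ge1/2$ has probability at least $1/2$.

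Let $\mu_j$ be the distribution, conditional on this event, of

$$G:=\frac{r\,\mathbf 1_D}{r(D)\,Q}.$$

Property (i) holds with $Q_G=Q$, and (ii) follows from the definition of $D$. Also $G\le2e^{\Delta-I^j}r/P$, so that $\int G\,d\mu_j\le\alpha_j\bar r/P$. Now (iii) follows from (3.11). ∎

We call the functions in the support of $\mu_j$ *risks*. A node at which block $j$ is about to start is said to be of *level* $j$, and the leaves are of level $K+1$.

*The linear problem.* Every node $h$ of level $j\le K$ has a menu of two risks $G,G'$. They are listed according to a fixed ordering of the support of $\mu_j$. An amount $z\ge0$ arrives at $h$, with $z=1$ at the root, and has to be split as $z=x+x'$ with $x,x'\ge0$. The two variables are carried unchanged through the block. After outcome $y$, the amount $xG(y)+x'G'(y)$ arrives at the node $(h,y)$. The total cost is the amount arriving at the leaf. This is a problem of the form (2.2) with two variables per node.

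In the remaining problem at $h$, every right hand side other than $z$ is zero. By scale invariance, the fraction which $\mathfrak S$ assigns to $G$ is a function $\phi_h(G,G',\omega)$, where $\omega$ denotes the menus strictly below $h$. If $G=G'$ we set $\phi_h:=1$. Then

$$\phi_h(G,G',\omega)+\phi_h(G',G,\omega)\ge1. \tag{3.12}$$

*Choice of the menus.* The menu at a node $h$ of level $j$ will consist of a *common* risk $G_j^*$ and an *own* risk $G_h$. Put $\eta:=1/(4K)$. For given common risks we define, backward in $j$, a distribution $\mathcal D_h$ of the own risks at $h$ and below.

First let $\widetilde{\mathcal D}_h$ be the distribution under which $G_h$ has law $\mu_j$, the own risks in the subtree of each $(h,y)$ have law $\mathcal D_{(h,y)}$, and all of these are independent. It depends only on $G_{j+1}^*,\dots,G_K^*$. Define

$$\chi_h(G):=\widetilde{\mathcal D}_h\{\phi_h(G,G_h,\omega)\ge1/2\}.$$

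If $\chi_h(G_j^*)\ge\eta$, let $\mathcal D_h$ be $\widetilde{\mathcal D}_h$ conditioned on the event $\phi_h(G_j^*,G_h,\omega)\ge1/2$. Otherwise let $\mathcal D_h:=\widetilde{\mathcal D}_h$. In both cases

$$\mathcal D_h\le\eta^{-1}\widetilde{\mathcal D}_h. \tag{3.13}$$

Call every leaf *good*. Call a node $h$ of level $j\le K$ good if $\chi_h(G_j^*)\ge\eta$ and

$$S_h:=\sum_{y:\ (h,y)\text{ good}}Q_{G_j^*}(y)\,G_j^*(y)\ge\eta.$$

This property depends only on $G_j^*,\dots,G_K^*$.

**Lemma 3.3** *The common risks can be chosen so that the root is good.*

**Proof.** Draw $G_j^*$ from $\mu_j$, independently for $j=1,\dots,K$. We show by backward induction that each node of level $j$ is good with probability at least $1-3\eta(K+1-j)$. For the root this bound is $1/4$.

The weights $Q_{G_j^*}(y)G_j^*(y)$ sum to one and are independent of the goodness of the nodes $(h,y)$. Therefore $0\le S_h\le1$ and

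$$\Pr(S_h\ge\eta)\ge\mathbb E[S_h]-\eta\ge1-3\eta(K-j)-\eta.$$

Next fix $G_{j+1}^*,\dots,G_K^*$. Let $\mathcal H:=\{G:\chi_h(G)<\eta\}$ and $p:=\mu_j(\mathcal H)$. Draw $(G_h,\omega)$ according to $\widetilde{\mathcal D}_h$, and independently draw $G$ from $\mu_j$. Consider the event that $G,G_h\in\mathcal H$ and $\phi_h(G,G_h,\omega)\ge1/2$. By (3.12) and the symmetry between $G$ and $G_h$, its probability is at least $p^2/2$. By the definition of $\mathcal H$ it is at most $p\eta$. Hence $p\le2\eta$. Thus $\chi_h(G_j^*)<\eta$ with probability at most $2\eta$, which completes the induction. ∎

Fix such common risks, and draw the own risks from the distribution $\mathcal D_h$ of the root.

*Cost of the procedure.* Evaluate the cost under $Q_{G_1^*}\times\cdots\times Q_{G_K^*}\in\mathfrak M$. Almost surely, at every good node the procedure assigns at least half of the amount to the common risk. So per unit arriving at a good node $h$, the expected amount arriving at good nodes of the next level is at least $S_h/2\ge\eta/2$. Consequently, almost surely,

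$$\rho(Z^{\mathfrak S})\ge(\eta/2)^K. \tag{3.14}$$

*Cost of taking the own risks.* Consider the policy which always assigns everything to the own risk. Fix $Q=Q^1\times\cdots\times Q^K$ with $Q^j\in\mathfrak M_j$. The expected cost $W_h$ per unit arriving at $h$ equals 1 at the leaves and satisfies

$$W_h=\sum_{y\in Y_j}Q^j(y)\,G_h(y)\,W_{(h,y)}.$$

By Lemma 3.2(iii), (3.13) and induction, the mean of $W_h$ under $\mathcal D_h$ is at most $E_j:=\prod_{i\ge j}(\alpha_i/\eta)$, with $E_{K+1}:=1$. Put $F_{K+1}:=1$, $\varepsilon_{K+1}:=0$ and

$$F_j:=2N\beta_jE_{j+1}+T^2\beta_jF_{j+1},\qquad \varepsilon_j:=\eta^{-1}\big(e^{-T^2}+N\varepsilon_{j+1}\big).$$

We claim that

$$\mathcal D_h\{W_h>F_j\}\le\varepsilon_j\quad\text{for every node }h\text{ of level }j. \tag{3.15}$$

Assume this for level $j+1$, and work under $\widetilde{\mathcal D}_h$ conditionally on $G_h$. The variables

$$X_y:=Q^j(y)\,G_h(y)\min\{W_{(h,y)},F_{j+1}\}$$

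are independent. By Lemma 3.2(ii) they take values in $[0,a]$ with $a:=\beta_jF_{j+1}$, and the sum of their means is at most $u:=N\beta_jE_{j+1}$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_yX_y/a)\le e^{2u/a}$. Hence $\sum_yX_y$ exceeds $2u+T^2a=F_j$ with probability at most $e^{-T^2}$. Moreover $W_h=\sum_yX_y$ except with probability at most $N\varepsilon_{j+1}$. Together with (3.13) this proves (3.15).

We now make the estimate uniform in $Q$. By (3.8), the vectors $\ln(Q_t/m_t)$, $Q_t\in\mathcal M_t$, lie in a cube of side $\ln(nT)$. Divide it into cells of side $1/T$ and pick one measure from each occupied cell. Products of the chosen measures form a set $\mathfrak M_0\subset\mathfrak M$ with $\ln|\mathfrak M_0|=O(T\ln T)$. Every $Q\in\mathfrak M$ satisfies $Q\le e\,Q'$ for some $Q'\in\mathfrak M_0$.

We have $\varepsilon_1\le K(N/\eta)^Ke^{-T^2}=e^{-T^2+O(T)}$, so $|\mathfrak M_0|\varepsilon_1<1$ for large $T$. Hence there is a choice of own risks for which (3.14) holds and the value $W_h$ at the root is at most $F_1$ for every measure in $\mathfrak M_0$. For the resulting problem $\vartheta\le eF_1$.

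Solving the recursion for $F_1$, and using $1/\eta\le T^2$ and (3.10), we obtain

$$F_1=\sum_{j=1}^K2N\,T^{2(j-1)}\beta_1\cdots\beta_jE_{j+1}+T^{2K}\beta_1\cdots\beta_K\le\frac{2e(K+1)N\,(4T^2e^\Delta)^K}{\Gamma}.$$

Comparison with (3.14) gives

$$\ln\operatorname{Price}(\mathfrak S)\ge\ln\Gamma-O(L+K\ln T+K\Delta)=\ln\Gamma-O(T^{2/3}\ln T).$$

This completes the proof of Theorem 3.1. ∎

## 4 Risk Neutral and Re-solving Procedures

In this section we show that the end points $s=\infty$ and $s=1$ in (3.1) describe the two other procedures of section 2.

**Proposition 4.1** *The risk neutral procedure based on positive measures $P_t\in\mathcal M_t$ has price $\prod_t\max_\xi m_t(\xi)/P_t(\xi)$. The infimum of these prices is $\prod_t\gamma_t(\infty)$.*

**Proof.** Denote the stated product by $\kappa$ and let $P:=P_1\times\cdots\times P_T$. Since $\mathbb E_P[Z]\le\rho(Z)\le\kappa\,\mathbb E_P[Z]$ for $Z\ge0$, the price is at most $\kappa$.

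Conversely, let $\bar\xi$ be a scenario attaining all the maxima. Let one unit be split at the root between the sure cost $1+\varepsilon$ and the cost $\mathbf 1_{\{\bar\xi\}}/P(\bar\xi)$. The procedure chooses the latter, whose minimax value is $\kappa$, while $\vartheta\le1+\varepsilon$. Let $\varepsilon\downarrow0$. ∎

**Theorem 4.1** *The re-solving procedure $\mathfrak R$ satisfies $\operatorname{Price}(\mathfrak R)\le\prod_t\gamma_t(1)$. Suppose further that $\Xi_t=\Xi$ and $\mathcal M_t=\mathcal M$ for all $t$, that $\mathcal M$ is not a singleton, and that all its elements are positive. Then there is a constant $C$, depending only on $\mathcal M$, such that*

$$T^{-C}\gamma(1)^T\le\operatorname{Price}(\mathfrak R)\le\gamma(1)^T. \tag{4.1}$$

**Proof.** Let $V_h$ be the cost incurred before node $h$ plus the minimax value of the remaining problem at $h$. The plan computed at $h=\xi_{[t-1]}$ remains feasible at each child $(h,\xi)$. This child can be given probability $m_t(\xi)$, and all costs are nonnegative. Hence $m_t(\xi)V_{(h,\xi)}\le V_h$. It follows that $Z^{\mathfrak R}\le\vartheta/\prod_tm_t(\xi_t)$, which gives the upper bound.

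For the lower bound we may assume that $T$ is large and that $|\Xi|=n$. Let $q>0$ be the least probability which a measure in $\mathcal M$ gives to a point. For each $\xi$ choose $Q^\xi\in\mathcal M$ with $Q^\xi(\xi)=m(\xi)$. With $g_0,g_1,c$ as in (3.4), put

$$\ell:=\Big\lceil\frac{2\ln T}{\ln(1/c)}\Big\rceil,\qquad\delta:=c^\ell\le T^{-2},\qquad d:=1-T^{-2},\qquad H:=T-2n\ell.$$

*Tests.* Divide a block of $n\ell$ stages into $n$ segments of length $\ell$, indexed by $\Xi$. Let $\psi_\xi$ be the product of $g_1$ over the observations in segment $\xi$ and of $g_0$ over all other observations of the block. The maximum of $\mathbb E_R[\psi_\xi]$ over admissible product measures $R$ is 1. Let $R^\xi$ attain it. By (3.4), $\mathbb E_R[\psi_\xi]\,\mathbb E_R[\psi_{\xi'}]\le\delta^2$ for $\xi\ne\xi'$. Therefore

$$\text{for each }R,\text{ at most one of the numbers }\mathbb E_R[\psi_\xi]\text{ exceeds }\delta. \tag{4.2}$$

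*Weights.* Let $\mathcal V$ be the convex hull of the vectors $\big(Q(\xi)\,\mathbb E_R[\psi_\xi]\big)_{\xi\in\Xi}$, where $Q\in\mathcal M$ and $R$ is admissible. Let $v^*$ maximize $\sum_\xi\ln v(\xi)$ over this compact set, and put $w(\xi):=1/(nv^*(\xi))$. By the first order condition,

$$\sum_\xi w(\xi)v(\xi)\le1\quad\text{for all }v\in\mathcal V,\text{ with equality at }v^*. \tag{4.3}$$

Using the pair $(Q^\xi,R^\xi)$ in (4.3) gives $v^*(\xi)/m(\xi)\ge1/n$. By (4.2) these ratios sum to at most $1+n\delta$. Hence

$$(1+n^2\delta)^{-1}\le w(\xi)m(\xi)\le1. \tag{4.4}$$

Write $v^*(\xi)=\sum_i\pi_iQ_i(\xi)\,\mathbb E_{R_i}[\psi_\xi]$ as a finite mixture with positive weights $\pi_i$. Each component attains equality in (4.3). Since $wQ_i\le1$, this gives $\sum_\xi\mathbb E_{R_i}[\psi_\xi]\ge1$. By (4.2) there is a point $\zeta_i$ with $\mathbb E_{R_i}[\psi_{\zeta_i}]\ge1-n\delta$.

Let $\bar Q:=\sum_i\pi_iQ_i$. For a given $\xi$ choose any $\xi'\ne\xi$. By (4.2),

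$$\bar Q(\xi)-v^*(\xi)\ge q\sum_i\pi_i\big(1-\mathbb E_{R_i}[\psi_\xi]\big)\ge q\Big(\sum_i\pi_i\mathbb E_{R_i}[\psi_{\xi'}]-\delta\Big)\ge q\Big(\frac1n-\delta\Big).$$

The last step uses $\sum_i\pi_i\mathbb E_{R_i}[\psi_{\xi'}]\ge v^*(\xi')/m(\xi')$. Since $v^*\le1$, for large $T$ we get

$$\bar Q\ge\Big(1+\frac q{2n}\Big)v^*. \tag{4.5}$$

*The linear problem.* The last $2n\ell$ stages form two test blocks, numbered 0 and 1. A debt of one unit is rolled over at stage 0. At stage $t=1,\dots,H$ the debt rolled over at the previous stage is multiplied by $d\,w(\xi_t)$, and is split into a settled part and a part rolled over. A unit settled at stage $t$ costs $\psi_{\xi_t}$, evaluated on test block $t\bmod2$. A unit rolled over at stage $H$ costs $d$.

This has the form (2.2) with $2n+2$ variables per node. Besides the two parts of the debt, we keep the accumulated settlements for each pair of a point and a test block. During its block each accumulated amount is multiplied by the successive factors $g_0$ or $g_1$.

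We claim that $\mathfrak R$ never settles anything. Suppose that nothing was settled before stage $t$, and normalize the current debt to one. If $t=H$, settling the fraction $z$ has minimax value $z+(1-z)d$, so $z=0$ is the only optimal decision.

Let $t<H$. By (4.3), the plan of rolling everything over now and settling everything at stage $t+1$ has minimax value $d$. To bound the value of other plans, consider the following mixture of admissible product measures. Choose $i$ with probability $\pi_i$, and use

- $R^{\xi_t}$ on test block $t\bmod2$, and $R_i$ on the other test block;
- $Q_i$ at stage $t+1$;
- at the stages $t'=t+2,\dots,H$, the measure $Q^{\xi_t}$ if $t'-t$ is even and $Q^{\zeta_i}$ if it is odd.

Call $\xi_t$, respectively $\zeta_i$, the favored outcome of stage $t'$. Given $i$, a unit settled on a favored outcome has expected cost at least $1-n\delta$. By (4.4), the probability of the favored outcome times its multiplier is at least $\theta:=d/(1+n^2\delta)$. By backward induction, a unit rolled over at stage $t+1$ has expected cost at least $\kappa:=(1-n\delta)\theta^T$, for every $i$ and whatever is done later. Since $\kappa\to1$ as $T\to\infty$, (4.5) gives $\kappa\bar Q\ge v^*$ for large $T$.

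Suppose that a plan settles the fraction $f(\xi)$ at stage $t+1$ after outcome $\xi$. Under the mixture, a unit rolled over at stage $t$ then costs at least

$$d\sum_\xi w(\xi)\big[f(\xi)v^*(\xi)+(1-f(\xi))\kappa\bar Q(\xi)\big]\ge d.$$

A unit settled at stage $t$ has expected cost 1. Thus any plan settling a fraction $z>0$ at stage $t$ has minimax value at least $z+(1-z)d>d$. This proves the claim.

Consequently $Z^{\mathfrak R}=d^{H+1}\prod_{t\le H}w(\xi_t)$, and by (4.4) we get $\rho(Z^{\mathfrak R})\ge d\,\theta^H\gamma(1)^H$. Settling everything at stage 1 shows that $\vartheta\le d$. Since $\theta^H\to1$ and $T-H$ is of order $\ln T$, (4.1) follows. ∎

In this construction the number of variables per node does not depend on $T$, and the coefficients at stage $t$ depend on $\xi_t$ alone.

## 5 Examples and Applications

### 5.1 Sets of Scenario Probabilities

**Example 1** Let $P$ be uniform on $n$ points, let $\varepsilon\in(0,1)$, and let $\mathcal M$ consist of all measures $(1-\varepsilon)P+\varepsilon Q$. Then

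$$\gamma(\infty)=1+(n-1)\varepsilon,\qquad\gamma(1)=\frac n{1+(n-1)\varepsilon}.$$

For small $\varepsilon$ the nested procedure loses a factor close to 1 per stage. By Theorem 4.1, over sufficiently long horizons re-solving can lose a factor close to $n$ per stage.

The best exponent $s$ can be interior. For $n=2$ and $\varepsilon=1/3$ the probabilities range over $[1/3,2/3]$. By symmetry and convexity the uniform measure is optimal in (3.1), so

$$\gamma(s)=\tfrac43\Big[\tfrac34\big(1+2^{-s}\big)\Big]^{1/s}.$$

The factors per stage are $3/2$ for re-solving, $4/3$ for the risk neutral procedure, and $\gamma^*\approx1.258$ for the nested procedure.

**Example 2** Let $\mathcal M$ be the dual set of $\mathsf{AV@R}_\alpha$ for $n$ equally likely outcomes, with $\alpha=k/n$ and $k$ an integer. That is, $\mathcal M=\{Q:Q\le1/k\}$. Its extreme points are uniform on $k$ points, and again the uniform $P$ is optimal. We obtain $\gamma(s)=k^{1/s}(n/k)^{1-1/s}$, and hence

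$$\gamma^*=\min\{\alpha n,\ 1/\alpha\}.$$

For $n=k^2$ this equals $\sqrt n$, so the exponent $1/2$ in Corollary 3.1 cannot be improved by any procedure.

**Example 3** The ordering constraint in (3.2) matters. Let $T$ be even, with $n$ outcomes per stage. At half of the stages let the distribution be known and uniform, so that $\gamma_t(s)=n^{1/s}$. At the others let it be arbitrary, so that $\gamma_t(s)=n^{1-1/s}$. If the stages with arbitrary distributions come first, then $\Gamma=1$. If they come last, then $\Gamma=n^{T/2}$. This quantifies the effect seen in [15, Example 1].

### 5.2 Moment Constraints

Let $\mathcal P$ be the set of probability measures on $\mathbb R$ with prescribed moments up to order $2k$, $k\ge1$, whose Hankel matrix is positive definite. A finite Borel partition of $\mathbb R$ defines a set $\Xi$ of cells. Let $\mathcal M$ be the closure of the set of distributions induced on $\Xi$ by $\mathcal P$, and use it at every stage.

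**Proposition 5.1** *For every finite partition, $\gamma^*\le\gamma(1)\le k+1$. There is a partition for which $\gamma^*=k+1$.*

**Proof.** Let $p_0,\dots,p_k$ be the orthonormal polynomials of the given moments and put $\Phi:=p_0^2+\cdots+p_k^2$. We use two classical facts (see [1, Chapters 1 and 2]). First, $\sup_{Q\in\mathcal P}Q(\{x\})=1/\Phi(x)$ for every $x$. Second, $\mathcal P$ contains infinitely many quadrature measures with pairwise disjoint supports, each of which has $k+1$ atoms $x$ with masses $1/\Phi(x)$.

For a cell $\xi$ and a point $x\in\xi$ we have $1/m(\xi)\le\Phi(x)$. Since $\Phi$ has degree $2k$, $\mathbb E_Q[\Phi]=k+1$ for all $Q\in\mathcal P$. Thus $\gamma(1)\le k+1$.

Now take $k+1$ of the quadrature measures, and a partition in which each of their atoms is a cell. For any positive $P\in\mathcal M$ the measure $P/m$ has total mass at most $k+1$. So it gives mass at most 1 to the support of one of these measures, say $Q$. By Hölder's inequality on this support, $\|Q/P\|_s\ge\|Q/P\|_1=k+1$ for every $s$. ∎

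For known mean and variance, the moments used by Scarf [13], we obtain the following.

- If only the mean and the (positive) variance of each real observation are known, then the worst price of time consistency over finite partitions grows by the factor 2 per stage.

The same supremum arises when only a support $[l,u]$ and a mean $\mu\in(l,u)$ are known. There the reciprocal of the largest mass at $x$ is

$$\max\Big\{\frac{x-l}{\mu-l},\ \frac{u-x}{u-\mu}\Big\}.$$

Its expectation is at most 2, so $\gamma(1)\le2$ for every partition. Apply the second half of the above proof to the two measures with mean $\mu$ supported on $\{l,u\}$ and on $\{l+\varepsilon,u-\varepsilon\}$. For both, $\|Q/P\|_1\to2$ as $\varepsilon\downarrow0$, and hence $\gamma^*\to2$.

These are the sets for which the minimax and nested inventory models of [15, section 5.1.2] are equivalent. That equivalence rests on convexity of the cost-to-go functions in the demand. When the coefficients may depend on the observations in an arbitrary way, the same moment information forces an exponential worst case loss on every time consistent procedure.
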